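# The missing power of asymptotic e-values under finite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentkus-type asymptotic e-values test a mean at a prespecified level $\delta$ while losing only a constant factor in $\delta$. We ask whether a single asymptotic e-value can do nearly as well at all small levels, as a mixture can for Gaussian data. It cannot if it must be valid for all i.i.d. data with mean zero and finite variance. For every such e-value, however it is built from the sample, there is an open dense set of null densities near which a power of $\delta$ is lost. The exponent can be made arbitrarily small but not zero, and we compute it exactly for e-values that are valid on a ball around a given null. We then determine what can be attained. A nondecreasing Gaussian e-value is the limit, at every null law, of some asymptotic e-value if and only if it has a finite moment of some order above one. For Bentkus-type mixtures over nonnegative tuning parameters, this holds if and only if the prior is sub-Gaussian. Any fixed moment assumption stronger than finite variance removes the obstruction.

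## 1 Introduction

Much of the appeal of e-values is that one statistic serves every significance level, including a level chosen after seeing the data [7]. For testing a mean without a known variance bound, this flexibility is available asymptotically [3, 8]. Given i.i.d. observations $X_1,\dots,X_n$ and the null hypothesis $\mathbb E X_1\le0$, existing constructions apply a function to the self-normalized sum

$$
Z_n=\frac{\sum_{i\le n}X_i}{(\sum_{i\le n}X_i^2)^{1/2}},\qquad \text{with } 0/0:=0 .
$$

Write $Z$ for a standard Gaussian, $\phi$ for its density, $G$ for its survival function, and $\zeta_\delta=\sqrt{2\log(1/\delta)}$. An optimally tuned exponential e-value rejects at level $\delta$ when $Z_n\ge\zeta_\delta$, whereas the $z$-test needs only $Z_n\ge G^{-1}(\delta)$. Martinez-Taboada, Chugg and Ramdas [11] removed this "missing factor". Their Bentkus-type e-values of order $\alpha$, tuned to $\delta$, have threshold at most $G^{-1}(\delta/c_\alpha)$ for a constant $c_\alpha$.

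**The missing power.** When $\delta$ is not known in advance, one mixes over the tuning parameter. Theorem 4.6 of [11] bounds the resulting threshold regret by a multiple of $1/G^{-1}(\delta)$, which suggests that ignorance of the level costs nothing as $\delta\to0$. However, the bound requires the compact support of the prior to contain an optimal tuning parameter, and that parameter diverges as $\delta\to0$. The theorem therefore does not provide one e-value whose regret vanishes.

For Gaussian data, a heavy-tailed prior does provide one. It is tempting to transfer it to general data by letting the support of the prior grow slowly with $n$. We show that this fails under finite variance, and so does every other modification. At generic null laws, an asymptotic e-value needs as much signal to reject at a small level $\delta$ as the $z$-test needs at level $\delta^{1+\varepsilon}$, for some $\varepsilon>0$. We call this loss the *missing power*.

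**Our contributions.** Our main result (Theorem 4.2) applies to every asymptotic e-value that is valid for all mean-zero densities with finite variance. For an open dense set of nulls $P$, there are $\varepsilon,\gamma>0$ such that, for all large $n$ and all alternatives $Q$ near $P$,

$$
Q(E_n\ge1/\delta)\le\big(2\delta\, e^{(1-\varepsilon)\theta^2/2}\big)^\gamma\quad\text{for all }\delta>0,
$$

where $\theta=\sqrt n\,\mathbb E_QX_1/\sigma_P$ and $\sigma_P^2$ is the variance of $P$. Behind this lies a finite-sample bound with a sharp exponent (Theorem 4.1).

We match the lower bound by classifying the nondecreasing functions of $Z_n$ that asymptotic e-values can attain in the limit (Theorem 4.3). This identifies exactly how far the compact-support assumption of [11] can be relaxed, for priors on $[0,\infty)$ (Theorem 4.5). The loss disappears under any fixed stronger moment assumption (Proposition 4.4).

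**Outline.** Section 2 discusses related work, and Section 3 collects notation and two known facts. Section 4 contains the main results. Section 5 applies them to post-hoc inference and multiple testing. All proofs are in Appendix A.

## 2 Motivation and Related Work

Following [8, 11], nonnegative statistics $E_n=E_n(X_1,\dots,X_n)$ form an *asymptotic e-value* for a class $\mathcal P$ if

$$
\limsup_{n\to\infty}\mathbb E_P[E_n]\le1\quad\text{for each }P\in\mathcal P. \tag{1}
$$

No uniformity in $P$ is required, so minimax arguments that change the null with $n$ do not apply directly.

**Post-hoc inference.** Chugg et al. [3] call sets $C_{n,\delta}$ asymptotic post-hoc confidence sets for the mean $\mu_P$ if, for each $P$,

$$
\limsup_{n\to\infty}\mathbb E_P\Big[\sup_{\delta}\frac{\mathbf 1\{\mu_P\notin C_{n,\delta}\}}{\delta}\Big]\le1. \tag{2}
$$

They show that, under mild regularity, such sets arise from asymptotic e-values. They also give sufficient conditions for a mixture to satisfy (1), and they truncate the usual Gaussian prior to a bounded interval. Their results and those of [11] are the closest to ours. Both are sufficient conditions, and we know of no earlier converse for this null.

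**Multiple testing.** The e-BH procedure [14] compares e-values with thresholds that grow with the number of hypotheses. For $t$-statistics, calibration at such small levels has been studied under moment assumptions stronger than finite variance [6, 10].

**Impossibility results.** Hiding mean in a rare outlier is the idea of Bahadur and Savage [1]. Devroye et al. [5] prove a related obstruction for estimation: an estimator that ignores the level cannot be sub-Gaussian over a wide range of levels, uniformly over finite-variance laws. Topological obstructions to pointwise asymptotic inference go back to [4, 9], and our category argument is that of the uniform boundedness principle. Recent work [16] shows that asymptotic validity can allow faster growth at fixed alternatives than exact validity does. Our question concerns alternatives close to the null.

## 3 Background on Bentkus-type E-values and Self-Normalized Sums

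**Profiles and mixtures.** A *profile* is a nondecreasing function $f:\mathbb R\to[0,\infty)$ with $\mathbb Ef(Z)\le1$. Its threshold and regret are

$$
Z_f(\delta)=\inf\{z:f(z)\ge1/\delta\},\qquad R_f(\delta)=Z_f(\delta)-G^{-1}(\delta).
$$

The profiles of [11], which build on the inequalities in [2], are

$$
e_\alpha(z;\lambda)=\frac{(z-\lambda)_+^\alpha}{I_\alpha(\lambda)},\qquad I_\alpha(\lambda)=\mathbb E(Z-\lambda)_+^\alpha,\qquad 0\le\alpha<\infty,
$$

where $(z-\lambda)_+^0=\mathbf 1\{z\ge\lambda\}$. The exponential profile is $e_\infty(z;\lambda)=e^{\lambda z-\lambda^2/2}$. A probability measure $\pi$ on $[0,\infty)$ gives the mixture profile $f_{\alpha,\pi}=\int e_\alpha(\cdot;\lambda)\,\pi(d\lambda)$.

**Classes of laws.** Let $\mathcal D$ be the set of laws on $\mathbb R$ with a Lebesgue density and finite variance. For densities $p$ and $q$, put

$$
\|P-Q\|=\int(1+x^2)\,|p(x)-q(x)|\,dx .
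$$

Let $\mathcal D_0\subset\mathcal D$ consist of the laws with mean zero. It is a closed subset of a weighted $L^1$ space, so it is complete. Translation is continuous in this norm, and smooth compactly supported densities are dense in $\mathcal D_0$.

Let $\mathcal A\supset\mathcal D_0$ be the class of nondegenerate laws in the Gaussian domain of attraction with mean at most zero. Our lower bounds assume validity only on $\mathcal D_0$, while the matching constructions are valid on $\mathcal A$.

We use two published results. Both concern a fixed mean-zero law in $\mathcal A$.

**Fact 3.1** (Giné, Götze and Mason [12]). *$Z_n$ converges in distribution to $Z$, and $\sup_n\mathbb E\exp(cZ_n^2)<\infty$ for some $c>0$ depending on the law.*

**Fact 3.2** (Shao [13, Theorem 3.1]). *If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then $x_n^{-2}\log\mathbb P(Z_n\ge x_n)\to-1/2$.*

## 4 The missing power

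### 4.1 Deriving the lower bound

We begin with exact e-values that are valid on a ball of nulls. The radius of the ball measures how much variance may be hidden in outliers too rare to appear in the sample.

**Theorem 4.1** (Sharp cost of local validity). *Fix $P\in\mathcal D_0$ with variance $\sigma^2$, and fix $\rho>0$. Set*

$$
B=\{P'\in\mathcal D_0:\|P'-P\|\le\rho\},\qquad \varepsilon_\rho=\frac{\rho}{\rho+2\sigma^2}.
$$

*For each $\varepsilon\in(0,\varepsilon_\rho)$ there are $\gamma\in(0,1)$ and $r>0$, depending only on $P,\rho,\varepsilon$, with the following property. For every $n$, every nonnegative statistic $E=E(X_1,\dots,X_n)$ with $\sup_{P'\in B}\mathbb E_{P'}E\le1$, and every $Q\in\mathcal D$ with $\|Q-P\|\le r$,*

$$
\mathbb E_Q[E^\gamma]\le\exp\Big\{\gamma(1-\varepsilon)\frac{n\mu_Q^2}{2\sigma^2}\Big\}. \tag{3}
$$

*No such $\gamma$ and $r$ exist when $\varepsilon>\varepsilon_\rho$.*

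In the Gaussian location model, the information against the null is $n\mu_Q^2/(2\sigma^2)$. Validity on $B$ thus costs exactly the fraction $\varepsilon_\rho$ of it. Definition (1) does not mention any ball, but the Baire category theorem supplies one around generic nulls.

**Theorem 4.2** (The missing power). *Let $(E_n)$ be any asymptotic e-value for $\mathcal D_0$. There is an open dense set $\mathcal O\subset\mathcal D_0$ such that each $P\in\mathcal O$ admits constants $\varepsilon,\gamma\in(0,1)$, $r>0$ and $N$ with the following property. For all $n\ge N$, all $\delta>0$, and all $Q\in\mathcal D$ with $\|Q-P\|\le r$,*

$$
Q(E_n\ge1/\delta)\le\big(2\delta\,e^{(1-\varepsilon)\theta^2/2}\big)^\gamma,\qquad
\mathbb E_Q\log E_n\le(1-\varepsilon)\frac{\theta^2}{2}+\log2, \tag{4}
$$

*where $\theta=\sqrt n\,\mu_Q/\sigma_P$.*

To reject at level $\delta$ with probability one half, such an e-value needs $|\theta|\ge\zeta_\delta/\sqrt{1-\varepsilon}-o(1)$ as $\delta\to0$. Since $\mathcal O$ is open and dense, it contains smooth compactly supported densities arbitrarily close to the Gaussian. The loss is therefore also paid on light-tailed data, although heavy tails cause it.

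### 4.2 Attainable profiles

We say that $(E_n)$ *attains* a profile $f$ at $P$ if $(f(Z_n)-E_n)_+\to0$ in $P$-probability. Define the growth exponent

$$
\beta(f)=\limsup_{z\to\infty}\frac{\log_+f(z)}{z^2/2}.
$$

Monotonicity gives $f(z)^sG(z)\le\mathbb Ef(Z)^s$ for $s>0$. Hence $\beta(f)\le1$ always, and $\beta(f)<1$ if and only if $\mathbb Ef(Z)^s<\infty$ for some $s>1$. The definition also gives

$$
\liminf_{\delta\to0}Z_f(\delta)/\zeta_\delta\ge\beta(f)^{-1/2}. \tag{5}
$$

**Theorem 4.3** (Classification). *Let $f$ be a profile.*

1. *If $\beta(f)=0$, then $f(Z_n)$ is an asymptotic e-value for $\mathcal A$. If $\beta(f)>0$, it is not an asymptotic e-value even for $\mathcal D_0$.*
2. *Suppose $\beta(f)<1$, $z_n\to\infty$ and $z_n=o(\sqrt n)$. Then $f(Z_n\wedge z_n)$ is an asymptotic e-value for $\mathcal A$. It equals $f(Z_n)$ with probability tending to one under every law in $\mathcal A$.*
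3. *If $\beta(f)=1$, then for every asymptotic e-value for $\mathcal D_0$, the laws at which it attains $f$ form a nowhere dense subset of $\mathcal D_0$.*

By (5), a valid fixed function of $Z_n$ has $Z_f(\delta)/\zeta_\delta\to\infty$. Capping the statistic brings this ratio arbitrarily close to one (Example 4.6). No construction brings it to one outside a nowhere dense set. In particular, every profile attained throughout $\mathcal D_0$ has regret at least a positive multiple of $\sqrt{\log(1/\delta)}$ for small $\delta$.

The next result shows that finite variance is exactly the critical assumption, and that the exceptional set cannot be dropped.

**Proposition 4.4** (Stronger moments). *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(x)/x^2\to\infty$. There are constants $M_n\to\infty$, depending only on $\Psi$, such that the following hold for every profile $f$.*

1. *$f(Z_n)\wedge M_n$ is an asymptotic e-value for the nondegenerate mean-zero laws with $\mathbb E\Psi(|X_1|)<\infty$, and it attains $f$ at each of them.*
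2. *For each $m>0$, the statistic $(f(Z_n)\wedge M_n)\,\mathbf 1\{n^{-1}\sum_i\Psi(|X_i|)\le m\}$ is an asymptotic e-value for all nondegenerate mean-zero laws. It attains $f$ at those with $\mathbb E\Psi(|X_1|)<m$.*

An e-value valid on $\mathcal D_0$ can therefore avoid the loss on any one moment ball. By Theorem 4.3, it cannot do so on all of them, because their union is dense.

### 4.3 Method of mixtures

For a prior $\pi$ on $[0,\infty)$, let

$$
\tau(\pi)=\sup\Big\{t\ge0:\int e^{t\lambda^2/2}\,\pi(d\lambda)<\infty\Big\}.
$$

The prior is sub-Gaussian exactly when $\tau(\pi)>0$.

**Theorem 4.5** (Which priors can be used). *For every probability measure $\pi$ on $[0,\infty)$,*

$$
\beta(f_{\alpha,\pi})=(1-\tau(\pi))_+\quad(0\le\alpha<\infty),\qquad
\beta(f_{\infty,\pi})=\frac1{1+\tau(\pi)}.
$$

*Consequently:*

1. *For $\alpha<\infty$, the mixture $f_{\alpha,\pi}(Z_n)$ is an asymptotic e-value for $\mathcal D_0$, or for $\mathcal A$, if and only if $\tau(\pi)\ge1$. For $\alpha=\infty$, the condition is $\tau(\pi)=\infty$.*
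2. *For every $\alpha\in[0,\infty]$, some asymptotic e-value for $\mathcal D_0$ attains $f_{\alpha,\pi}$ throughout $\mathcal D_0$ if and only if $\pi$ is sub-Gaussian.*

**Example 4.6.** Let $\pi$ be the law of $|N(0,v)|$, so that $\tau(\pi)=1/v$. The uncapped exponential mixture is invalid for every $v>0$. An uncapped Bentkus-type mixture is valid exactly when $v\le1$. All of these become valid once $Z_n$ is capped, with no truncation of the prior. For $\alpha<\infty$ and $v>1$,

$$
Z_{f_{\alpha,\pi}}(\delta)/\zeta_\delta\to(1-1/v)^{-1/2}\quad\text{as }\delta\to0. \tag{6}
$$

If instead $\pi$ is half-Cauchy and $\alpha<\infty$, then

$$
R_{f_{\alpha,\pi}}(\delta)=O(\zeta_\delta^{-1}\log\zeta_\delta)\to0. \tag{7}
$$

This profile is attainable under any stronger moment assumption. It is not attainable throughout $\mathcal D_0$, whatever truncation or correction is applied.

*Table 1: Bentkus-type mixtures ($\alpha<\infty$) with priors on $[0,\infty)$.*

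| Null class | Construction | Usable priors | Threshold as $\delta\to0$ |
|---|---|---|---|
| Finite variance | $f(Z_n)$ | $\tau\ge1$ | $Z_f/\zeta_\delta\to\infty$ |
| Finite variance | arbitrary | $\tau>0$ | $\liminf Z_f/\zeta_\delta>1$; any limit above $1$ is possible |
| Fixed stronger moment | arbitrary | all | $G^{-1}(\delta)+o(1)$ is possible |

## 5 Applications

### 5.1 Post-hoc inference

The half-width of the Wald interval is asymptotic to $\sigma\zeta_\delta/\sqrt n$ as $\delta\to0$. Post-hoc intervals generically cannot match this leading term.

**Corollary 5.1.** *Let $C_{n,\delta}$, $0<\delta<1$, be translation-equivariant confidence sets satisfying (2) on $\mathcal D_0$. For each $P$ in an open dense subset of $\mathcal D_0$, there are $\varepsilon,\gamma,c>0$ such that, for all large $n$ and all $\delta\in[e^{-cn},1)$,*

$$
P\Big(C_{n,\delta}\text{ contains both of }\pm\sigma_P\zeta_\delta\sqrt{(1+\varepsilon)/n}\Big)\ge1-2\,(2\delta^{\varepsilon^2})^\gamma .
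$$

Section 4.3 of [11] proposes choosing a mixture to minimize the worst regret over a range $\Delta$ of levels. On ranges bounded away from zero, the usual calibrator calculation [15] solves this problem. Our lower bound shows that the solutions do not extend to the full range.

**Proposition 5.2.** *Let $\Delta=[\delta_-,\delta_+]\subset(0,1/2]$, $a=G^{-1}(\delta_+)$ and $b=G^{-1}(\delta_-)$. The minimum of $\sup_{\delta\in\Delta}R_f(\delta)$ over profiles $f$ is the unique $R\ge0$ satisfying*

$$
\int_a^b\frac{\phi(z+R)}{G(z)}\,dz+\frac{G(b+R)}{G(b)}=1 .
$$

*It is achieved by a compactly supported mixture with $\alpha=0$, and $R<1.1$ for every such $\Delta$. In contrast, $\sup_{0<\delta\le\delta_+}R_f(\delta)=\infty$ for every profile attained throughout $\mathcal D_0$ by an asymptotic e-value.*

### 5.2 Multiple testing

Suppose e-BH at level $\delta^*$ rejects at most $m$ of $K$ hypotheses. Then each rejected e-value is at least $K/(m\delta^*)$. In the setting of Theorem 4.2, the probability that a given hypothesis is rejected in such a run is therefore at most

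$$
\big(2\delta^*(m/K)\,e^{(1-\varepsilon)\theta^2/2}\big)^\gamma,
$$

whatever the dependence between hypotheses. When $K/m\to\infty$, the required signal exceeds $\sqrt{2\log(K/m)}$ by a fixed factor. Knowing the level in advance does not help once it tends to zero.

**Corollary 5.3.** *Let $\delta_n\to0$, however slowly, with $\log(1/\delta_n)=o(n)$. Let $A_n$ be rejection regions with $\limsup_nP(A_n)/\delta_n\le1$ for each $P\in\mathcal D_0$. For each $P$ in an open dense subset of $\mathcal D_0$, there is $\varepsilon>0$ such that the power of $A_n$ against $P$ shifted by $\sigma_P\zeta_{\delta_n}\sqrt{(1+\varepsilon)/n}$ tends to zero.*

Conversely, Fact 3.2 shows that the regions $\{Z_n\ge(1+\eta)\zeta_{\delta_n}\}$ satisfy the size condition for every fixed $\eta>0$.

## 6 Conclusion

Under finite variance, Bentkus-type e-values remove the missing factor at a fixed level, and mixtures keep the regret below $1.1$ on any range of levels in $(0,1/2]$ that is bounded away from zero. Over all small levels, every asymptotic e-value generically loses a power of the level. Capped mixtures with sub-Gaussian priors make that power as small as desired, which is the best possible.

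**Limitations.** The exponent in Theorem 4.2 depends on the e-value and the null, and it has no universal positive lower bound. The exceptional set may contain the Gaussian law. The classification covers nondecreasing functions of $Z_n$, and all results concern a scalar mean with i.i.d. data. The lower bound also relies on definition (1). If one asks only that $\limsup_n\mathbb E[E_n\wedge t]\le1$ for each fixed $t$, every profile is valid, but (2) no longer follows.

## References

1. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
2. V. Bentkus, N. Kalosha and M. van Zuijlen. On domination of tail probabilities of (super)martingales: explicit bounds. *Lith. Math. J.* 46, 2006.
3. B. Chugg, E. Gauthier, M. I. Jordan, A. Ramdas and I. Waudby-Smith. Post-hoc large-sample statistical inference. arXiv:2603.08002, 2026.
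4. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.
5. L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.
6. J. Fan, P. Hall and Q. Yao. To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 2007.
7. P. Grünwald. Beyond Neyman–Pearson: e-values enable hypothesis testing with a data-driven alpha. *Proc. Natl. Acad. Sci.* 121, 2024.
8. N. Ignatiadis, R. Wang and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv preprint, 2024.
9. L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 1960.
10. W. Liu and Q.-M. Shao. Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.* 42, 2014.
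11. D. Martinez-Taboada, B. Chugg and A. Ramdas. Bentkus-type asymptotic e-values. arXiv:2606.06332, 2026.
12. E. Giné, F. Götze and D. M. Mason. When is the Student t-statistic asymptotically standard normal? *Ann. Probab.* 25, 1997.
13. Q.-M. Shao. Self-normalized large deviations. *Ann. Probab.* 25, 1997.
14. R. Wang and A. Ramdas. False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 2022.
15. V. Vovk and R. Wang. E-values: calibration, combination and applications. *Ann. Statist.* 49, 2021.
16. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
17. I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 2024.

## A Proofs

### A.1 Proof of Theorem 4.1

The proof has three steps:

1. We turn $Q$ into a null in $B$, removing part of its mean with a rare outlier and the rest with a tilt.
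2. We change measure to obtain (3).
3. We show that the exponent is sharp.

**Details of step 1.** Choose $\rho'\in(0,\rho)$ so that $\kappa:=\rho'/(\rho'+2\sigma^2)$ exceeds $\varepsilon$. A direct calculation gives

$$
2\sigma^2\kappa^2/\rho'+(1-\kappa)^2=1-\kappa<1-\varepsilon .
$$

Let $\psi_M(x)=(x\wedge M)\vee(-M)$. As $M\to\infty$, both $v:=\operatorname{Var}_P\psi_M(X)$ and $c:=\mathbb E_P[X\psi_M(X)]$ tend to $\sigma^2$. We may therefore fix $M$ large and $s>0$ small so that

$$
\Lambda:=\frac{2\sigma^2\kappa^2}{\rho'}+(1+s)(1-\kappa)^2\,\frac{\sigma^2v}{c^2}<1-\varepsilon. \tag{8}
$$

Set $\gamma=s/(1+s)$. In steps 1 and 2, all limits are taken as $\|Q-P\|\to0$, and none involves $n$ or $E$.

Write $\mu=\mu_Q$, so that $\mu\to0$. If $\mu=0$ and $r\le\rho$, then $Q\in B$ and (3) follows from Jensen's inequality. Assume now that $\mu\ne0$. Put $\psi=\psi_M-\mathbb E_Q\psi_M(X)$. Then

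$$
|\psi|\le2M,\qquad v_Q:=\mathbb E_Q\psi(X)^2\to v,\qquad c_Q:=\mathbb E_Q[X\psi(X)]\to c .
$$

Define

$$
t=\frac{(1-\kappa)\mu}{c_Q},\qquad w=\frac{\kappa^2\mu^2}{\rho'},\qquad b=\frac{(1-w)\kappa\mu}{w}.
$$

Let $u$ be the uniform density on $[-b-1,-b+1]$, and set

$$
\ell(x)=(1-w)(1-t\psi(x)),\qquad p'=\ell q+wu .
$$

For $Q$ close to $P$, the function $\ell$ is positive and $p'$ is a probability density. Its mean is

$$
(1-w)(\mu-tc_Q)-wb=(1-w)\kappa\mu-wb=0 .
$$

Moreover, $|p'-q|\le(w+2M|t|)q+wu$ and $wb^2=(1-w)^2\rho'$. The corresponding law $P'$ therefore satisfies

$$
\|P'-P\|\le\|Q-P\|+(w+2M|t|)\,\mathbb E_Q(1+X^2)+w\big(b^2+\tfrac43\big)=\rho'+o(1).
$$

Hence $P'\in B$ once $Q$ is close enough to $P$.

**Details of step 2.** Let $L=\prod_{i\le n}\ell(X_i)$. Since $\ell q\le p'$, we have $\mathbb E_Q[EL]\le\mathbb E_{P'}E\le1$. Noting that $\gamma/(1-\gamma)=s$, Hölder's inequality gives

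$$
\mathbb E_Q[E^\gamma]\le(\mathbb E_Q[EL])^\gamma(\mathbb E_QL^{-s})^{1-\gamma}\le\big(\mathbb E_Q\ell(X)^{-s}\big)^{n\gamma/s}.
$$

Because $\psi$ is bounded and centered under $Q$, Taylor's theorem yields

$$
\frac1s\log\mathbb E_Q\ell(X)^{-s}=-\log(1-w)+\frac{(1+s)t^2v_Q}{2}+O(|t|^3)=\frac{\mu^2}{2\sigma^2}\,(\Lambda+o(1)).
$$

By (8), the last expression is at most $(1-\varepsilon)\mu^2/(2\sigma^2)$ whenever $\|Q-P\|\le r$, for a sufficiently small $r$. This proves (3).

**Details of step 3.** We use a discounted version of the betting product of [17]. Let

$$
\mu_n=\frac{\sigma}{\sqrt n},\qquad \lambda=\frac{2\mu_n}{2\sigma^2+\rho},\qquad \rho_n=\rho+\mathbb E_P[X^2\mathbf 1\{X<-1/\lambda\}],
$$

so that $\rho_n\to\rho$. For $P'\in B$, the inequality $y-1\le y^2/4$ gives

$$
\mathbb E_{P'}(1+\lambda X)_+=1+\mathbb E_{P'}(-1-\lambda X)_+\le1+\lambda^2\rho_n/4 .
$$

Thus $E_n=e^{-n\lambda^2\rho_n/4}\prod_{i\le n}(1+\lambda X_i)_+$ has expectation at most one throughout $B$.

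Let $Q_n$ be $P$ shifted by $\mu_n$, so that $\|Q_n-P\|\to0$. Under $Q_n$, finite variance gives $\max_i|\lambda X_i|\to0$ in probability. Therefore

$$
\log E_n=\lambda\sum_iX_i-\frac{\lambda^2}{2}\sum_iX_i^2-\frac{n\lambda^2\rho_n}{4}+o_{\mathbb P}(1).
$$

This converges in distribution to a Gaussian variable with mean

$$
n\lambda\mu_n-n\lambda^2(2\sigma^2+\rho)/4=(1-\varepsilon_\rho)/2 .
$$

Fatou's lemma and Jensen's inequality give $\liminf_n\mathbb E_{Q_n}E_n^\gamma\ge e^{\gamma(1-\varepsilon_\rho)/2}$ for every $\gamma>0$. Since $n\mu_n^2/\sigma^2=1$, this contradicts (3) if $\varepsilon>\varepsilon_\rho$. ∎

### A.2 Proof of Theorem 4.2

For fixed $n$ and $k$,

$$
|\mathbb E_P(E_n\wedge k)-\mathbb E_{P'}(E_n\wedge k)|\le kn\|P-P'\| .
$$

Taking the supremum over $k$ shows that $P\mapsto\mathbb E_PE_n$ is lower semicontinuous. Hence the sets

$$
F_N=\{P\in\mathcal D_0:\mathbb E_PE_n\le2\text{ for all }n\ge N\}
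$$

are closed, and they cover $\mathcal D_0$ by (1). By Baire's theorem, every nonempty open subset of $\mathcal D_0$ meets the interior of some $F_N$. Thus $\mathcal O=\bigcup_N\operatorname{int}F_N$ is open and dense.

For $P\in\operatorname{int}F_N$, choose a closed ball of radius $\rho>0$ around $P$ that lies in $F_N$. Apply Theorem 4.1 with $\varepsilon=\varepsilon_\rho/2$ to $E_n/2$, for each $n\ge N$. The two bounds in (4) follow from (3) by Markov's and Jensen's inequalities, respectively. ∎

### A.3 Proof of Theorem 4.3

We can write $Z_n=\sqrt n\,\bar X/(\bar X^2+\hat s^2)^{1/2}$, where $\hat s^2$ is the empirical variance. Adding a positive constant to all observations therefore cannot decrease $Z_n$. Since $f$ is nondecreasing, it suffices to prove the positive statements for mean-zero laws.

For such laws, Fact 3.1 shows that $f(Z_n)$ converges in distribution to $f(Z)$, because $f$ has only countably many discontinuities. The same holds for $f(Z_n\wedge z_n)$, because $\mathbb P(Z_n>z_n)\to0$. Validity thus reduces to uniform integrability.

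**Part 1.** If $\beta(f)=0$, then $f(z)^2\le Ce^{cz^2}$ for some $C$, with $c$ as in Fact 3.1. So $f(Z_n)$ is bounded in $L^2$, and hence uniformly integrable.

Conversely, suppose that $f(Z_n)$ is an asymptotic e-value for $\mathcal D_0$. Fix $w\in(0,1)$. Mix the uniform law on $[1,2]$, with weight $1-w$, and a uniform law chosen to make the overall mean zero. With probability at least $(1-w)^n$, all observations lie in $[1,2]$, and then $Z_n\ge\sqrt n/2$. Hence

$$
f(\sqrt n/2)\le2(1-w)^{-n}\quad\text{for large }n .
$$

Monotonicity gives $\beta(f)\le-8\log(1-w)$. Letting $w\to0$ proves $\beta(f)=0$.

**Part 2.** Choose $\eta>0$ with $\beta(f)<1-2\eta$. Then $f(z)\le Ce^{(1-2\eta)z^2/2}$ for $z\ge0$. We claim that there are $x_0$ and $n_0$ such that

$$
\mathbb P(Z_n\ge x)\le e^{-(1-\eta)x^2/2}\quad\text{for }n\ge n_0\text{ and }x_0\le x\le z_n .
$$

Otherwise, there would be violating pairs $(n_j,x_{n_j})$ with $n_j$ increasing and $j\le x_{n_j}\le z_{n_j}$. Setting $x_n=z_n$ for all other $n$ would contradict Fact 3.2.

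Put $Y_n=Z_n\wedge z_n$. For $n\ge n_0$ and any integer $k_0\ge x_0\vee0$, the claim gives

$$
\mathbb E[f(Y_n)\mathbf 1\{Y_n\ge k_0\}]\le C\sum_{k\ge k_0}\exp\Big\{\frac{(1-2\eta)(k+1)^2-(1-\eta)k^2}{2}\Big\}.
$$

The right side tends to zero as $k_0\to\infty$, and $f$ is bounded on $(-\infty,k_0]$. This proves uniform integrability.

**Part 3.** Let $\mathcal O$ be as in Theorem 4.2. Its complement is nowhere dense, so it suffices to show that if $(E_n)$ attains $f$ at some $P\in\mathcal O$, then $\beta(f)<1$.

Fix $\theta>0$ with $f(\theta)>0$. Let

$$
\chi(x)=\operatorname{sign}(x)-\mathbb E_P\operatorname{sign}(X),\qquad h=\theta\sigma_P/\mathbb E_P|X| .
$$

For large $n$, let $Q_n$ have density $(1+h\chi/\sqrt n)p$. Then $\|Q_n-P\|\to0$ and $\mu_{Q_n}=\theta\sigma_P/\sqrt n$.

The likelihood ratio of the $n$-fold products has second moment at most $(1+h^2/n)^n\le e^{h^2}$ under $P$. By Cauchy–Schwarz, $(f(Z_n)-E_n)_+\to0$ in $Q_n$-probability as well. The density of $Q_n$ is eventually at most $2p$, so the Lindeberg theorem and the weak law of large numbers show that $Z_n$ converges in distribution to $Z+\theta$ under $Q_n$. Therefore

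$$
\liminf_nQ_n(E_n\ge f(\theta)/2)\ge\tfrac12 .
$$

Applying (4) with $\delta=2/f(\theta)$ yields

$$
f(\theta)\le2^{2+1/\gamma}e^{(1-\varepsilon)\theta^2/2}.
$$

The constants $\varepsilon$ and $\gamma$ do not depend on $\theta$. Hence $\beta(f)\le1-\varepsilon$. ∎

### A.4 Proof of Proposition 4.4

Let $\mathcal P_k$ be the class of mean-zero laws with variance at least $1/k$ and $\mathbb E\Psi(|X|)\le k$. The variable $X^2$ is uniformly integrable over $\mathcal P_k$. By the Lindeberg theorem and the weak law, $Z_n$ converges in distribution to $Z$ along every sequence of laws in $\mathcal P_k$. Thus, with $H$ ranging over half-lines,

$$
D_{n,k}:=\sup_{P\in\mathcal P_k}\sup_H|P(Z_n\in H)-\mathbb P(Z\in H)|\to0\quad\text{for each }k .
$$

Choose $k_n\to\infty$ so slowly that $D_{n,k_n}\to0$, and set $M_n=n\wedge D_{n,k_n}^{-1/2}$.

Each law in part 1 belongs to $\mathcal P_{k_n}$ for large $n$. The sets $\{f>y\}$ are half-lines, empty, or all of $\mathbb R$. Hence

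$$
\mathbb E_P[f(Z_n)\wedge M_n]=\int_0^{M_n}P(f(Z_n)>y)\,dy\le1+M_nD_{n,k_n}\to1 .
$$

Attainment follows because $f(Z_n)$ is tight and $M_n\to\infty$.

For part 2, validity follows from part 1 when $\mathbb E\Psi(|X|)<\infty$. Otherwise, choose $T$ with $\mathbb E[\Psi(|X|)\wedge T]>m$. By Hoeffding's inequality, the indicator equals one with exponentially small probability. Since $M_n\le n$, the expectation of the statistic tends to zero. Finally, if $\mathbb E\Psi(|X|)<m$, the indicator tends to one by the law of large numbers. ∎

### A.5 Proofs of Theorem 4.5 and Example 4.6

Write $f=f_{\alpha,\pi}$, $\beta=\beta(f)$, $\tau=\tau(\pi)$ and $\pi_k=\pi([k,k+1))$. Summing over $k$ shows that

$$
\pi_k\le e^{-tk^2/2+o(k^2)}\quad\text{implies}\quad\tau\ge t. \tag{9}
$$

Let $J(t)=\int e^{t\lambda^2/2}\,\pi(d\lambda)$, which is finite for $t=0$ and for $t<\tau$.

**Case $\alpha<\infty$.** For $\lambda\ge0$, we have

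$$
\phi(\lambda+2)\le G(\lambda+1)\le I_\alpha(\lambda)=\int_0^\infty x^\alpha\phi(\lambda+x)\,dx\le e^{-\lambda^2/2}I_\alpha(0).
$$

The lower bound on $I_\alpha$ gives, for $z>0$ and $t\ge0$,

$$
f(z)\le\sqrt{2\pi}\,z^\alpha e^{2z+2}\,e^{(1-t)_+z^2/2}J(t).
$$

Hence $\beta\le(1-\tau)_+$. The upper bound on $I_\alpha$ gives

$$
f(k+2)\ge\pi_ke^{k^2/2}/I_\alpha(0). \tag{10}
$$

Thus $\pi_k\le e^{-(1-\beta)k^2/2+o(k^2)}$, and (9) yields $\beta\ge1-\tau$. Since $\beta\ge0$, the formula follows.

**Case $\alpha=\infty$.** The inequality

$$
\lambda z-\frac{\lambda^2}{2}\le\frac{t\lambda^2}{2}+\frac{z^2}{2(1+t)}
$$

gives $f(z)\le J(t)e^{z^2/(2(1+t))}$, so $\beta\le1/(1+\tau)$.

For $s>0$, we have $f(sk)\ge\pi_ke^{sk^2-(k+1)^2/2}$. By (9), $\tau\ge2s-1-\beta s^2$. Take $s=1/\beta$ if $\beta>0$, and let $s\to\infty$ if $\beta=0$. In both cases $\beta\ge1/(1+\tau)$.

The two consequences now follow from Theorem 4.3.

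**The examples.** For the half-normal prior, $\log\pi_k=-k^2/(2v)+O(k)$. When $v>1$, (10) and monotonicity show that the limit superior defining $\beta(f)=1-1/v$ is a limit. This gives (6).

For the half-Cauchy prior and large $z$, the interval $[z-2/z,\,z-1/z]$ has prior mass at least $c_1z^{-3}$. For $\lambda$ in this interval, $(z-\lambda)^\alpha\ge z^{-\alpha}$ and

$$
I_\alpha(\lambda)\le\Gamma(\alpha+1)\lambda^{-\alpha-1}\phi(\lambda)\le c_2z^{-\alpha-1}e^{-z^2/2}.
$$

Hence $f(z)\ge c_3z^{-2}e^{z^2/2}$, where $c_1,c_2,c_3$ are positive constants. It follows that $Z_f(\delta)\le\zeta_\delta+O(\zeta_\delta^{-1}\log\zeta_\delta)$. Since $Z_f(\delta)\ge G^{-1}(\delta)=\zeta_\delta-O(\zeta_\delta^{-1}\log\zeta_\delta)$, we obtain (7). ∎

### A.6 Proofs for Section 5

**Corollary 5.1.** By (2), $E_n=\sup_\delta\mathbf 1\{0\notin C_{n,\delta}\}/\delta$ is an asymptotic e-value for $\mathcal D_0$. Take $P\in\mathcal O$ from Theorem 4.2, and let $Q$ be $P$ shifted by $\mu=\pm\sigma_P\zeta_\delta\sqrt{(1+\varepsilon)/n}$. If $\log(1/\delta)\le cn$ for a small enough $c$, continuity of translation gives $\|Q-P\|\le r$. Here $\theta^2=2(1+\varepsilon)\log(1/\delta)$, so equivariance and (4) give

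$$
P(-\mu\notin C_{n,\delta})=Q(0\notin C_{n,\delta})\le Q(E_n\ge1/\delta)\le(2\delta^{\varepsilon^2})^\gamma .
$$

A union bound over the two signs completes the proof. ∎

**Proposition 5.2.** Let $W(z)=\mathbf 1\{z\ge a\}/G(z\wedge b)$. A profile $f$ has regret at most $R$ on $\Delta$ if and only if $f(x)\ge W(x-R)$ for almost every $x$. Such a profile exists if and only if $H(R):=\mathbb EW(Z-R)\le1$.

The function $H$ is the left side of the stated equation. It is continuous and strictly decreasing, with $H(0)=1+\log(\delta_+/\delta_-)$ and $H(\infty)=0$. The minimum regret is therefore the unique root of $H(R)=1$.

At this root, $f=W(\cdot-R)$ is the $\alpha=0$ mixture with prior $G(\lambda)\,df(\lambda)$, a probability measure on $[a+R,b+R]$. The standard bound $\phi(z)/G(z)\le z+1$ for $z\ge0$ gives

$$
H(R)\le\int_0^\infty\frac{\phi(z+R)}{G(z)}\,dz\le e^{-R^2/2}(R^{-2}+R^{-1}),
$$

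which is less than one at $R=1.1$. The final assertion follows from part 3 of Theorem 4.3, from (5), and from $G^{-1}(\delta)\le\zeta_\delta$. ∎

**Corollary 5.3.** Apply Theorem 4.2 to $E_n=\mathbf 1_{A_n}/\delta_n$. The stated shifts tend to zero, so the shifted laws eventually lie within distance $r$ of $P$. By (4), the power is then at most $(2\delta_n^{\varepsilon^2})^\gamma$, which tends to zero. ∎
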